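\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[letterpaper,margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\pv}[1]{\bm{\phi}_{#1}}
\newcommand{\y}{\bm{y}}
\newcommand{\lgp}{\ell_{GP}}
\newcommand{\Ltwo}{L^2_{\mu}}
\newcommand{\wmax}{w_{\max}}

\title{Mercer kernels and aliasing: a short proof of the bound between
Gaussian process regression and pseudospectral approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Gorodetsky and Marzouk, which bounds the
$L^2$ distance between a Gaussian process (GP) posterior mean and a
pseudospectral approximation built from the same data. First, we give a short
proof of the full theorem. We apply the pseudospectral operator to the linear
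system that defines the GP mean. This one step yields an exact formula for the
difference of the two surrogates, and the theorem follows on taking norms.
Second, we record what else the formula gives. For nonnegative quadrature
weights, the constant in the bound can be divided by at least the number of
basis functions, and the new constant is attained. The argument also applies
to least squares and Smolyak approximations, and it recovers an identity for
the integrated posterior variance.
\end{abstract}

\section{Introduction}

When a computational model is too costly to run many times, it is usually
replaced by a surrogate fitted to a few runs. Gaussian process (GP) regression
builds the surrogate by solving a linear system with a covariance matrix.
Pseudospectral approximation (PSA) builds it by estimating the coefficients of
an orthogonal expansion with a quadrature rule. It is natural to ask how far
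apart the two results can be when the runs are the same.

Gorodetsky and Marzouk \cite[Section~5.2]{GM} answered this question when the
PSA basis consists of eigenfunctions of the GP kernel. They bound the distance
in terms of the nugget and of the eigenfunctions that PSA omits. Later work has
compared and combined the two methods \cite{Yan,Manfredi}, but we know of no
proof of the bound other than the original one \cite[Appendix~A]{GM}. That
proof reshapes the GP mean until it resembles a quadrature formula. It inserts
a discrete inner product into each leading term, merges the terms into an
auxiliary vector by discrete orthogonality, and then refactors this vector
through the inverse covariance matrix to expose a cancellation.

Our main contribution is a proof that needs none of these manipulations. We
expand the \emph{data} instead. The GP linear system already writes the data as
samples of the leading part of the GP mean, plus a remainder. PSA reproduces
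the leading part, so that part drops out of the difference. The concluding
estimates, by Pythagoras and Cauchy--Schwarz, are those of \cite{GM}, and the
exact formula that we reach is implicit in the computation there. What changes
is the route to it. As a second contribution, we use the formula to sharpen and
extend the theorem.

The ingredients are familiar. For positive weights, PSA is the
hyperinterpolation of Sloan \cite{Sloan}, whose analysis rests on exact
reproduction and a discrete Bessel inequality; see \cite{ARW} for a survey. The
division of the PSA error into truncation and aliasing is standard
\cite[Section~2.5]{CM}. Our formula is this division, made for the GP mean
rather than for the target function, with one more term for the nugget.
Grouping the omitted eigenfunctions with the nugget, as in \cite{GM}, is also
basic to the analysis of ridge regression in \cite{TB}. We do not rely on any
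result of these papers in proving the theorem.

Section~\ref{sec:gp} fixes notation for GP regression.
Section~\ref{sec:compare} recalls PSA, states the theorem, and discusses
consequences of the argument. The proof of the theorem is
Appendix~\ref{app:main}; the other two appendices concern only the
consequences.

\section{Gaussian process regression}\label{sec:gp}

Let $\mathcal{X}\subseteq\mathbb{R}^d$ carry a Borel measure $\mu$. A function
$f$ is evaluated at $x_1,\dots,x_N\in\mathcal{X}$, giving the data
$\y=[f(x_1),\dots,f(x_N)]^T$. With prior mean zero, covariance kernel $K$, and
nugget $\sigma^2>0$, the posterior mean is \cite{RW}
\begin{equation}\label{eq:gp}
  m(x)=\sum_{k=1}^N K(x_k,x)\,(\mat{R}\y)_k,
  \qquad
  [\mat{R}^{-1}]_{ik}=K(x_i,x_k)+\sigma^2\delta_{ik}.
\end{equation}
Write $s_N\ge0$ for the smallest eigenvalue of the matrix $[K(x_i,x_k)]$, so
that $\|\mat{R}\|_2=(s_N+\sigma^2)^{-1}$.

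\subsection{Mercer kernels}

As in \cite{GM}, the kernel is given by a Mercer series
\begin{equation}\label{eq:mercer}
  K(x,x')=\sum_{j=1}^{\lgp}\lambda_j\phi_j(x)\phi_j(x'),
  \qquad \lgp\le\infty .
\end{equation}
Here the $\phi_j$ are orthonormal in $\Ltwo$, the eigenvalues $\lambda_j$ are
nonnegative and bounded, and the series converges absolutely at every
$(x,x')$. Put $\pv{j}=[\phi_j(x_1),\dots,\phi_j(x_N)]^T$. In this notation the
definitions \eqref{eq:gp} read
\begin{equation}\label{eq:expand}
  m=\sum_{j=1}^{\lgp}c_j\phi_j,
  \qquad
  c_j=\lambda_j\pv{j}^T\mat{R}\y,
  \qquad
  \mat{R}^{-1}=\sum_{j=1}^{\lgp}\lambda_j\pv{j}\pv{j}^T+\sigma^2\mat{I}.
\end{equation}
The series for $m$ converges in $\Ltwo$ as well as pointwise, because
$\sum_j c_j^2\le(\sup_j\lambda_j)\,\|\mat{R}\y\|_2^2\sum_k K(x_k,x_k)<\infty$.

\section{Comparison with pseudospectral approximation}\label{sec:compare}

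We now describe the second surrogate and compare it with $m$, keeping the nodes
and the data fixed.

\subsection{The pseudospectral operator}

Fix a finite $\ell\le\lgp$, and let
$V_\ell=\operatorname{span}\{\phi_1,\dots,\phi_\ell\}$. Give the nodes real
weights $w_1,\dots,w_N$, and put $\mat{W}=\operatorname{diag}(w_1,\dots,w_N)$.
This quadrature rule is \emph{orthogonalizing} if
\begin{equation}\label{eq:ortho}
  \pv{i}^T\mat{W}\pv{j}=\delta_{ij},\qquad 1\le i,j\le\ell .
\end{equation}
The pseudospectral approximation is $\hat f_\ell=P\y$, where
$P:\mathbb{R}^N\to V_\ell$ is the linear map
\begin{equation}\label{eq:P}
  P\bm{v}=\sum_{i=1}^{\ell}\bigl(\pv{i}^T\mat{W}\bm{v}\bigr)\,\phi_i .
\end{equation}
Condition \eqref{eq:ortho} says exactly that $P$ recovers each basis function
from its samples:
\begin{equation}\label{eq:repro}
  P\pv{j}=\phi_j,\qquad 1\le j\le\ell .
\end{equation}
We write $\|P\|$ for the operator norm from Euclidean $\mathbb{R}^N$ to
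$\Ltwo$.

\subsection{Same experiments, nested approximation spaces}

The nugget and the eigenfunctions outside $V_\ell$ enter the comparison through
their share of the covariance matrix,
\begin{equation}\label{eq:E}
  \mat{E}=\sum_{j=\ell+1}^{\lgp}\lambda_j\pv{j}\pv{j}^T+\sigma^2\mat{I}.
\end{equation}
We can now state the theorem, which we prove in Appendix~\ref{app:main}.

\begin{theorem}[Gorodetsky and Marzouk \cite{GM}]\label{thm:main}
Let $\ell$ and $N$ be finite, with $\ell\le\lgp\le\infty$. Let $\hat f_\ell$ be
the pseudospectral approximation in the basis $\phi_1,\dots,\phi_\ell$ given by
an orthogonalizing rule with $N$ nodes. Let $m$ be the GP posterior mean for
the same nodes and data, with kernel \eqref{eq:mercer} and nugget $\sigma^2>0$.
Put $M=\max_{i\le\ell,\,k\le N}|\phi_i(x_k)|$ and $\wmax=\max_k|w_k|$. Then
\begin{equation}\label{eq:bound}
  \|m-\hat f_\ell\|_{\Ltwo}^2\le\|\y\|_2^2
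  \left(
    \frac{\ell NM^2\wmax^2}{(s_N+\sigma^2)^2}\,\|\mat{E}\|_2^2
    +\sum_{j=\ell+1}^{\lgp}\lambda_j^2\,\pv{j}^T\mat{R}^2\pv{j}
  \right).
\end{equation}
\end{theorem}

The statement in \cite{GM} has $\wmax=\max_k w_k$, and the proof there takes
the weights to be positive. In that case the two statements are identical. The
absolute value lets us admit signed weights too.\footnote{For signed weights
the absolute value is necessary. Let $\mu$ be a probability measure, and take
$K\equiv1$, $\ell=\lgp=1$, $\sigma^2=1$, $N=3$, with weights and data both
equal to $(2,2,-3)$. Then $\hat f_1=17$ and $m=1/4$. The left side of
\eqref{eq:bound} exceeds $280$, while using $2$ for $\wmax$ on the right gives
$204$.}

The two terms of \eqref{eq:bound} come from the two terms of the exact formula
\begin{equation}\label{eq:identity}
  m-\hat f_\ell=-P\mat{E}\mat{R}\y+\sum_{j=\ell+1}^{\lgp}c_j\phi_j .
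\end{equation}
The first is an aliasing error: $\mat{E}\mat{R}\y$ is the portion of the data
that the GP attributes to noise and to omitted eigenfunctions, and PSA folds it
into $V_\ell$. The second is a truncation error, namely the component of $m$
orthogonal to $V_\ell$. When $\lgp=\ell$, the second term vanishes and
$\mat{E}=\sigma^2\mat{I}$, which gives the corollary for equal approximation
spaces in \cite{GM}.

The factor $\ell NM^2\wmax^2$ arises only as an estimate of $\|P\|^2$. For
nonnegative weights, the Bessel inequality used in hyperinterpolation
\cite{Sloan} gives a better one. Details are in Appendix~\ref{app:sharp}.

\begin{corollary}\label{cor:sharp}
If the weights are nonnegative, then \eqref{eq:bound} holds with
$\ell NM^2\wmax^2$ replaced by $\wmax$, which is smaller by a factor of at
least $\ell$. If moreover $N=\ell=\lgp$ and $\lambda_1=\dots=\lambda_\ell>0$,
then the resulting bound is an equality for some $\y\ne0$.
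\end{corollary}

The conditions for equality are met by a Gauss rule together with the
Christoffel--Darboux kernel of its orthonormal polynomials. The constant
$\wmax$ therefore cannot be lowered in general.

Formula \eqref{eq:identity} also bears on the integrated posterior variance.
The contribution of the first $\ell$ eigenfunctions to this quantity is the
left side of
\begin{equation}\label{eq:ivar}
  \sum_{i=1}^{\ell}\lambda_i\bigl(1-\lambda_i\pv{i}^T\mat{R}\pv{i}\bigr)
  =\sum_{i=1}^{\ell}\lambda_i\,\pv{i}^T\mat{W}\mat{E}\mat{R}\pv{i},
\end{equation}
an identity obtained by a separate calculation in \cite[Appendix~B]{GM}.
Appendix~\ref{app:ivar} reads it off from \eqref{eq:identity}.

\subsection{Relaxing the quadrature assumption}

The derivation of \eqref{eq:identity} uses only that $P$ is a linear map into
$V_\ell$ satisfying \eqref{eq:repro}. For every such map, \eqref{eq:identity}
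holds with $\hat f_\ell=P\y$, and \eqref{eq:bound} holds with $\|P\|^2$ in
place of $\ell NM^2\wmax^2$. This covers interpolation and least squares in
$V_\ell$ whenever the nodes determine them uniquely. It also covers Smolyak
pseudospectral operators that are exact on their range $V_\ell$, such as those
of \cite[Section~3.4]{CM}, which are used in the numerical comparisons of
\cite{GM}.

\section{Conclusion}

The bound of Gorodetsky and Marzouk follows from applying the pseudospectral
operator to the GP linear system and taking norms. The quadrature rule matters
only through exact reproduction and the norm of that operator. Estimates of
this norm for sparse grids, or for least squares on designs that minimize
integrated variance, would thus give explicit comparisons with GP regression in
those settings.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By \eqref{eq:expand} and \eqref{eq:E}, the equation
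$\y=\mat{R}^{-1}(\mat{R}\y)$ reads
\[
  \y=\sum_{j\le\ell}c_j\pv{j}+\mat{E}\mat{R}\y .
\]
Apply $P$. Since $P\pv{j}=\phi_j$ for $j\le\ell$, we get
\[
  \hat f_\ell=\sum_{j\le\ell}c_j\phi_j+P\mat{E}\mat{R}\y .
\]
Subtracting this from $m=\sum_jc_j\phi_j$ gives \eqref{eq:identity}. The range
of $P$ is orthogonal to every $\phi_j$ with $j>\ell$, so
\begin{align*}
  \|m-\hat f_\ell\|_{\Ltwo}^2
  &=\|P\mat{E}\mat{R}\y\|_{\Ltwo}^2
    +\sum_{j>\ell}\lambda_j^2\bigl(\pv{j}^T\mat{R}\y\bigr)^2\\
  &\le\|\y\|_2^2\left(
     \frac{\|P\|^2\,\|\mat{E}\|_2^2}{(s_N+\sigma^2)^2}
     +\sum_{j>\ell}\lambda_j^2\,\pv{j}^T\mat{R}^2\pv{j}\right),
\end{align*}
by $\|\mat{R}\|_2=(s_N+\sigma^2)^{-1}$ and Cauchy--Schwarz. Finally, in the
orthonormal basis $\phi_1,\dots,\phi_\ell$ the map $P$ has the $\ell\times N$
matrix $[w_k\phi_i(x_k)]$. Hence $\|P\|^2$ is at most the sum of the squares of
these entries, which is at most $\ell NM^2\wmax^2$. \qed

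\section{Proof of Corollary~\ref{cor:sharp}}\label{app:sharp}

By \eqref{eq:ortho}, the vectors $\mat{W}^{1/2}\pv{i}$, $i\le\ell$, are
orthonormal in $\mathbb{R}^N$. Bessel's inequality gives
\[
  \|P\bm{v}\|_{\Ltwo}^2
  =\sum_{i\le\ell}\bigl(\pv{i}^T\mat{W}\bm{v}\bigr)^2
  \le\|\mat{W}^{1/2}\bm{v}\|_2^2
  \le\wmax\|\bm{v}\|_2^2,
\]
so we may use $\|P\|^2\le\wmax$ in Appendix~\ref{app:main}. The gain is a
factor of at least $\ell$, since $1=\pv{1}^T\mat{W}\pv{1}\le NM^2\wmax$.

Now let $N=\ell=\lgp$, with all eigenvalues equal to $\lambda>0$. The vectors
$\mat{W}^{1/2}\pv{i}$ then form an orthonormal basis, so the weights are
positive and $\sum_i\pv{i}\pv{i}^T=\mat{W}^{-1}$. Thus
$\mat{R}^{-1}=\lambda\mat{W}^{-1}+\sigma^2\mat{I}$ and $s_N=\lambda/\wmax$.
Let $\y$ be the coordinate vector of a node of weight $\wmax$. Then
$\mat{E}\mat{R}\y=\sigma^2(s_N+\sigma^2)^{-1}\y$ and
$\|P\y\|_{\Ltwo}^2=\wmax$. By \eqref{eq:identity},
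\[
  \|m-\hat f_\ell\|_{\Ltwo}^2=\frac{\wmax\,\sigma^4}{(s_N+\sigma^2)^2},
\]
which is the value of the bound. \qed

\section{Derivation of Equation~(\ref{eq:ivar})}\label{app:ivar}

Fix $i\le\ell$ and take $\y=\pv{i}$, so that $\hat f_\ell=\phi_i$. The inner
product of \eqref{eq:identity} with $\phi_i$ is
\[
  \lambda_i\pv{i}^T\mat{R}\pv{i}-1=-\pv{i}^T\mat{W}\mat{E}\mat{R}\pv{i}.
\]
Multiply by $-\lambda_i$ and sum over $i\le\ell$. \qed

\end{document}
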